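# The Optimal Efficiency of Preconditioned Conjugate Gradients with Limited Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many preconditioned conjugate gradient (PCG) subiterations a Newton equation of order $n$ requires when the preconditioner is described by $sn$ numbers. The preconditioner is symmetric positive definite and depends rationally on these numbers, with degree polynomial in $n$. The numbers and the sparsity pattern may be chosen optimally for the matrix. We prove that, in exact arithmetic and in the worst case over right-hand sides and dense matrices with condition number at most $\kappa$, reducing the error by a factor $\varepsilon\le1/2$ takes
$$\min\{\sqrt\kappa\,\ln(1/\varepsilon),\ n/s\}$$
subiterations, up to a factor $O(\ln^4n)$, provided $n$ and $\kappa$ exceed absolute constants. The lower bound concerns the actual number of subiterations, so it allows for every form of eigenvalue clustering. It covers banded, incomplete Cholesky, sparse approximate inverse and limited memory preconditioners. For the upper bound, we show that every symmetric positive definite matrix has a block diagonal preconditioner, with blocks of order at most $s$, for which PCG terminates within $\lceil n/s\rceil$ subiterations. Consequences for Newton-PCG methods are derived.

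**Mathematics Subject Classification:** 65F08, 65F10, 65K05, 90C30.

**Key words:** Banded preconditioner, Efficiency coefficient, Incomplete Cholesky factorization, Newton equation, Preconditioned conjugate gradient method.

## 1. Introduction

A Newton-PCG method for the problem
$$\min f(x),\quad x\in R^n,\tag{1.1}$$
solves each Newton equation $\nabla^2f(x)d=-\nabla f(x)$ approximately by PCG subiterations. Deng, Xue, Zhang and Zhong [3] analyzed such a method for dense Hessians, using the complete Cholesky factor of an earlier Hessian as the preconditioner. When derivative costs are negligible, their guaranteed efficiency in the sense of Brent [2] exceeds that of Newton's method by a factor asymptotic to $\ln n/\ln2$. They proposed the analysis of other preconditioners as a harder problem.

Most alternatives, including banded matrices, incomplete factors and limited memory updates [16], store far less than a complete factor. This suggests a question that does not depend on any particular construction: how few subiterations can be guaranteed with a given amount of storage?

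Earlier work does not answer it. The lower bounds for methods based on matrix-vector products [4, 18, 22] assume that the method has no advance information about the individual matrix, and a preconditioner is exactly such information. The theory of optimal preconditioners [7, 12, 14] mainly concerns the condition number. A large condition number does not imply slow convergence, because a preconditioner may leave only a few distinct eigenvalues [17]. Clustering has been ruled out in special cases, such as circulant-like preconditioners for multilevel Toeplitz matrices [21]. In the other direction, block diagonally dominant matrices admit very good sparse factors [15].

We answer the question for general symmetric positive definite matrices. Without a preconditioner, the classical bound on the number of subiterations is of order $\min\{\sqrt\kappa\ln(1/\varepsilon),n\}$. With the best preconditioner depending rationally on $sn$ numbers, with degree polynomial in $n$, the worst case becomes
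$$\min\{\sqrt\kappa\ln(1/\varepsilon),\ n/s\}\tag{1.2}$$
up to logarithmic factors, for large $n$ and $\kappa$ (Theorem 4.3). Thus storage divides the finite termination bound by $s$ and leaves the Chebyshev bound essentially unchanged.

All results assume exact arithmetic. The preconditioner is chosen independently of the right-hand side and is fixed during a solve. The difficult matrices are dense.

For the application to (1.1), we make the same two assumptions as [3] at a local minimizer $x^*$.

ASSUMPTION (A1): $\nabla^2f$ satisfies a Lipschitz condition near $x^*$.

ASSUMPTION (A2): $\nabla^2f(x^*)$ is positive definite.

Section 2 describes the model, and Section 3 proves the lower bound. Section 4 constructs a preconditioner that nearly attains it. Section 5 returns to Newton-PCG methods. Throughout, $\mathbb P$ denotes the set of symmetric positive definite matrices of order $n$, and $\kappa_2$ denotes the spectral condition number.

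## 2. A General Model of Preconditioning

DEFINITION 2.1. Family of type $(p,D)$: let $p,D\ge n$ be integers. A set $\mathcal M\subset\mathbb P$ is of type $(p,D)$ if it is contained in a union of at most $D^p$ sets of the form
$$\{R(z)/Q(z):\ z\in R^p,\ Q(z)\ne0\},\tag{2.1}$$
where $Q$ and the entries of the matrix $R$ are real polynomials of degree at most $D$.

The vector $z$ holds the stored numbers, with unlimited precision. The union accounts for discrete choices such as a sparsity pattern or an ordering. Nothing is assumed about how $z$ is found. If $M^{-1}$ is parametrized instead of $M$, Cramer's rule gives a family of type $(p,nD)$. The following families all have $D=n^{O(1)}$:

1. band matrices with $M_{ij}=0$ for $|i-j|\ge s$, where $p=sn$;
2. matrices $M=LL^T$ or $M^{-1}=LL^T$, where $L$ has at most $p$ nonzeros in arbitrary positions;
3. diagonal matrices plus a term of rank $s$, and limited memory BFGS matrices with $s\le n$ pairs, where $p=O(sn)$.

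The second example includes every incomplete Cholesky factorization with $p$ nonzeros, whatever its ordering, dropping rule or diagonal modification.

Suppose PCG is applied to $Ad=b$ with preconditioner $M$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M^{-1}A$, and let $e_k$ be the error after $k$ subiterations. Then $e_k$ minimizes the $A$-norm among the vectors $q(M^{-1}A)e_0$ with $\deg q\le k$ and $q(0)=1$. Greenbaum [11] showed that
$$\max_{e_0\ne0}\frac{\|e_k\|_A}{\|e_0\|_A}=\rho_k(A,M):=\min_{\deg q\le k,\ q(0)=1}\ \max_i|q(\lambda_i)|.\tag{2.2}$$

DEFINITION 2.2. Subiteration count: for $0\le\varepsilon<1$, set
$$K_\varepsilon(A,M)=\min\{k:\ \rho_k(A,M)\le\varepsilon\}.$$

By (2.2), this is exactly the number of subiterations needed for the worst right-hand side. In particular, $K_0(A,M)$ is the number of distinct eigenvalues of $M^{-1}A$.

The corresponding method for (1.1) has two parameters, a rule $\mu$ that assigns a preconditioner to a Hessian and a positive integer $l$.

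ALGORITHM N-PCG$(\mu,l)$

*Step 0.* Choose $x^0$ and set $j=0$.

*Step 1.* Let $\hat x$ be one of $x^0,\dots,x^j$, and set $M=\mu(\nabla^2f(\hat x))$.

*Step 2.* Starting from $d=0$, apply $l$ PCG subiterations to $\nabla^2f(x^j)d=-\nabla f(x^j)$. Stop earlier if the residual vanishes.

*Step 3.* Set $x^{j+1}=x^j+d$, increase $j$ by one and go to Step 1.

## 3. The Efficiency Analysis of the Model

The aim of this section is the lower bound in Theorem 3.8. We first show that fast convergence forces the logarithms of the eigenvalues into a few intervals of small total length. We then construct a random matrix for which this is extremely unlikely under any one preconditioner. Finally, we reduce a whole family of preconditioners to finitely many members.

DEFINITION 3.1. Covering length: for $\xi_1\le\dots\le\xi_n$, let $\Lambda_k(\xi)$ be the least total length of $k$ closed intervals, possibly degenerate, that cover all the $\xi_i$. We write $\xi(A,M)=(\ln\lambda_1,\dots,\ln\lambda_n)$ and $\Lambda_k(A,M)=\Lambda_k(\xi(A,M))$.

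The numbers $y_i=\xi_{i+1}-\xi_i$ are called the *gaps*. The covering length is their sum with the $k-1$ largest omitted. It is continuous and nondecreasing in every gap, and it does not change when $A$ is multiplied by a positive scalar.

The first lemma is a polynomial counterpart of Beurling's estimate for harmonic measure (see [9]).

LEMMA 3.2. *If $\rho_k(A,M)\le\varepsilon$ with $0<\varepsilon<1$, then*
$$\Lambda_k(A,M)\le\max\Big\{1,\ 2\ln\frac{k}{\ln(1/\varepsilon)}+7\Big\}.\tag{3.1}$$

*Proof.* If $\rho=\rho_k(A,M)$ is zero, then $\Lambda_k=0$. Otherwise, let $q$ be optimal in (2.2) and put $P=q/\rho$. By the alternation theorem, $P$ takes the values $\pm1$ alternately at $k+1$ positive points. Hence $P$ has $k$ positive zeros $r_j$, and
$$E=P^{-1}([-1,1])=\bigcup_{j=1}^k[a_j,b_j],\qquad 0<a_1<b_1\le a_2<\dots<b_k.$$
The zeros of $P^2-1$ are the $a_j$ and $b_j$. Those of $P'$ are points $c_j\in[b_j,a_{j+1}]$, $j<k$. Since $E$ contains the spectrum, it suffices to bound $\ell=\int_E d\lambda/\lambda$. Suppose $\ell>1$, and choose $t$ with $\int_{E\cap(0,t)}d\lambda/\lambda=1$.

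Write $\ln_+=\max(0,\ln)$. For $v>0$,
$$\int_0^v\ln_+\frac1{|1-w|}\,\frac{dw}w\le5\min(1,v)\le\frac{10v}{1+v},$$
because the integral is at most $2v$ for $v\le1/2$ and never exceeds $\pi^2/4$. On $E$ we have $\ln(1/\rho)\le-\sum_j\ln|1-\lambda/r_j|$. Integrating over $E\cap(0,t)$ with respect to $d\lambda/\lambda$ gives
$$\ln\frac1\rho\le10\sum_j\frac t{t+r_j}.\tag{3.2}$$
On the other hand, $c_j\le a_{j+1}$ implies
$$\sum_j\frac t{t+r_j}=\frac{t|P'(-t)|}{|P(-t)|}\le\frac{t|P'(-t)|}{\sqrt{P(-t)^2-1}}
=\frac{kt\prod_{j<k}(c_j+t)}{\prod_j\sqrt{(a_j+t)(b_j+t)}}\le k\prod_j\sqrt{\frac{a_j+t}{b_j+t}}.$$
The last product equals $\exp\big(-\frac12\int_E d\lambda/(\lambda+t)\big)$, and
$$\int_E\frac{d\lambda}{\lambda+t}\ge\ell-1-\int_t^\infty\Big(\frac1\lambda-\frac1{\lambda+t}\Big)d\lambda=\ell-1-\ln2.$$
Thus (3.2) gives $\ln(1/\varepsilon)\le10k\,e^{-(\ell-1-\ln2)/2}$, which implies (3.1). □

We now introduce the random matrix. Give $\mathbb P$ the Riemannian metric $\operatorname{tr}((A^{-1}dA)^2)$. We use the following standard facts; see [13, Chapter II] and [19].

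The maps $A\mapsto GAG^T$, with $G$ nonsingular, form a transitive group of isometries. On functions of the logarithmic eigenvalues $\xi$, the Laplace–Beltrami operator is
$$\Delta u=J^{-1}\operatorname{div}(J\nabla u),\qquad J(\xi)=\prod_{i<j}\sinh\frac{\xi_j-\xi_i}2.\tag{3.3}$$
Let $A_t$ be the diffusion with generator $\Delta/n$ and $A_0=I$. Then $M^{-1/2}A_tM^{-1/2}$ is the same diffusion started at $M^{-1}$. If $M$ has simple eigenvalues, $\xi(t)=\xi(A_t,M)$ has positive gaps at all times and satisfies
$$d\xi_i=F_i(\xi)\,dt+\sqrt{2/n}\,dB_i,\qquad F_i(\xi)=\frac1{2n}\sum_{j\ne i}\coth\frac{\xi_i-\xi_j}2,\tag{3.4}$$
where the $B_i$ are independent standard Brownian motions. The drift is locally Lipschitz where the gaps are positive, so the solution is determined by the $B_i$ and the initial value. The preconditioner enters (3.4) only through that initial value.

In the rest of this section,
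$$n\ge10^4,\qquad5\le T\le2\ln n,\qquad\delta=n^{-3}.\tag{3.5}$$
For $M\in\mathbb P$, define $\widetilde M$ by multiplying the $i$-th smallest eigenvalue of $M^{-1}$ by $e^{2i\delta}$ and keeping the eigenvectors. All gaps of $\xi(I,\widetilde M)$ are then at least $2\delta$. By the minimax principle,
$$0\le\xi_i(A,\widetilde M)-\xi_i(A,M)\le2n\delta\quad\text{for all }A\in\mathbb P.\tag{3.6}$$

The next proof uses a moving barrier in the manner of [1].

LEMMA 3.3. *With probability at least $1/2$, $\kappa_2(A_T)\le e^{T+6}(1+T)^2$.*

*Proof.* Let $\xi(t)=\xi(A_t,\widetilde I)$, so that $\xi_i(0)\in[0,1]$. Let $\zeta$ solve $\dot\zeta=F(\zeta)$ with $\zeta(0)=\xi(0)$. Put
$$\phi_0=1+\frac2T,\quad h(t)=1+\ln(1+T)+\frac{\phi_0t}2,\quad c_i=\coth\frac{h-\zeta_i}2,\quad\phi=\frac1n\sum_ic_i.$$
Then $\phi(0)\le\phi_0$. While $\zeta_n<h$, the identity $\coth\frac{\zeta_i-\zeta_j}2=\frac{c_ic_j-1}{c_i-c_j}$ gives
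$$\sum_i(c_i^2-1)\dot\zeta_i=\frac1{2n}\sum_{i\ne j}c_j(c_i^2-1)\le\frac\phi2\sum_i(c_i^2-1).$$
Consequently $\dot\phi\le\frac1{4n}(\phi-\phi_0)\sum_i(c_i^2-1)$. So $\phi\le\phi_0$ persists, and $\zeta_n$ never reaches $h$. By symmetry, $\zeta_1>1-h$. No gap closes, since $F=\nabla\ln J/n$ makes $J(\zeta)$ nondecreasing. Therefore $\zeta$ exists on $[0,T]$, and
$$\zeta_n(T)-\zeta_1(T)\le T+2\ln(1+T)+3.\tag{3.7}$$

Let $z=\xi-\zeta$. Since $\coth$ decreases on $(0,\infty)$, every increasing function $\psi$ satisfies
$$\sum_i\psi(z_i)\big(F_i(\xi)-F_i(\zeta)\big)=\frac1{2n}\sum_{i<j}\big(\psi(z_j)-\psi(z_i)\big)\Big(\coth\frac{\xi_j-\xi_i}2-\coth\frac{\zeta_j-\zeta_i}2\Big)\le0.$$
Itô's formula, with localization and Fatou's lemma, now gives $\mathbb E\sum_iz_i(t)^2\le2t$, and then
$$\mathbb E\sum_iz_i(T)^4\le\frac{12}n\int_0^T2t\,dt=\frac{12T^2}n\le\frac12.$$
Thus $\max_i|z_i(T)|\le1$ with probability at least $1/2$. The claim follows from (3.6) and (3.7). □

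The following comparison principle is familiar for systems of Dyson type.

LEMMA 3.4. *Let two solutions of (3.4) be driven by the same Brownian motions, with gaps $y$ and $y'$. If $y(0)\ge y'(0)>0$ componentwise, then $y(t)\ge y'(t)$ for all $t$.*

*Proof.* The drift $G_i(y)=F_{i+1}-F_i$ of $y_i$ is the sum of $\frac1n\coth(y_i/2)$ and terms of the form
$$\frac1{2n}\Big(\coth\frac{r+y_i}2-\coth\frac r2\Big),$$
where $r$ is a sum of other gaps. By convexity of $\coth$, each such term increases with $r$. Hence $\partial G_i/\partial y_j\ge0$ for $j\ne i$. The noise cancels in $y-y'$, which therefore solves a linear differential equation whose matrix $\int_0^1DG(y'+\theta(y-y'))\,d\theta$ is continuous and has nonnegative off-diagonal entries. Such an equation preserves nonnegative vectors. □

We measure the departure of $\xi$ from an equally spaced configuration by an energy of the modulated type used for Coulomb flows [20]. For $r,h>0$, put
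$$U(r)=-\ln\sinh\frac r2,\qquad\beta(r,h)=U(r)-U(h)-U'(h)(r-h).$$
The function $U''(r)=1/(4\sinh^2(r/2))$ is positive and decreasing. Thus $\beta\ge0$ and $U'$ is concave. Define
$$g(t)=\delta+\frac tn,\qquad W_t(\xi)=\sum_{i<j}\beta\big(\xi_j-\xi_i,\ (j-i)g(t)\big).\tag{3.8}$$
Both $W_t$ and $\Lambda_k$ depend only on the gaps. Let $S=\{y\in(0,\infty)^{n-1}:\Lambda_k\le T-2\}$.

LEMMA 3.5. *If all initial gaps in (3.4) are at least $2\delta$, then*
$$\Pr\{y(T)\in S\}\le2n^{4(n-1)}\int_Se^{-W_T}\,dy.\tag{3.9}$$

*Proof.* Let $u(t,\xi)$ be the probability that $y(T)\in S$ for the solution starting from $\xi$ at time $t$. By Lemma 3.4, $u$ is nonincreasing in every gap. Put $\Pi=e^{-W_t}$. We show that
$$\Phi(t)=\int_{(0,\infty)^{n-1}}u\,\Pi\,dy$$
is nondecreasing on $[0,T)$. Gap vectors are identified with ordered vectors $\xi$ satisfying $\sum_i\xi_i=0$.

Let $\bar\xi_i=(i-\frac{n+1}2)g(t)$, $v=d\bar\xi/dt$ and $\gamma=\nabla\ln J(\bar\xi)$. Then
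$$\Pi=\frac{J(\xi)}{J(\bar\xi)}\,e^{-\gamma\cdot(\xi-\bar\xi)}.\tag{3.10}$$
This function is smooth up to the boundary and vanishes when any gap vanishes. It decays exponentially in the gaps, together with its derivatives, because $-U'(h)>1/2$.

The function $u$ is the restriction to diagonal matrices of a bounded solution of $\partial_tu=-\Delta u/n$ on $\mathbb P$. By interior estimates and the homogeneity of $\mathbb P$, its first and second derivatives are bounded uniformly in space, locally uniformly for $t<T$. We may therefore differentiate under the integral and integrate by parts without boundary terms. By (3.3) and (3.10),
$$\int(\partial_tu)\,\Pi\,dy=-\frac1n\int(\gamma\cdot\nabla u)\,\Pi\,dy.\tag{3.11}$$

Next, writing $r=\xi_j-\xi_i$ and $h=(j-i)g$ in each summand, the concavity of $U'$ gives
$$(\partial_t+v\cdot\nabla)W_t=\sum_{i<j}\frac{j-i}n\big[U'(r)-U'(h)-U''(h)(r-h)\big]\le0.$$
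So $\partial_t\Pi\ge-v\cdot\nabla\Pi$. Since $u\ge0$, another integration by parts and (3.11) yield
$$\Phi'(t)\ge\int\big((v-\gamma/n)\cdot\nabla u\big)\,\Pi\,dy.\tag{3.12}$$
Now $v_{i+1}-v_i=1/n$, whereas a telescoping sum gives
$$\gamma_{i+1}-\gamma_i=\frac12\Big(\coth\frac{ig}2+\coth\frac{(n-i)g}2\Big)\ge1.$$
Moving in the direction $v-\gamma/n$ therefore increases no gap, so the integrand in (3.12) is nonnegative. The boundary of $S$ has measure zero. Letting $t\to T$, dominated convergence gives
$$\Phi(0)\le\int_Se^{-W_T}dy.$$

Finally, consider the box $[\delta,\delta(1+1/n)]^{n-1}$, which has volume $n^{-4(n-1)}$. On it, $u(0,\cdot)$ is at least the probability in (3.9), by Lemma 3.4. Since $U''(r)\le r^{-2}$, each summand of $W_0$ is at most $1/(2n^2)$ there, so $e^{-W_0}\ge1/2$. Restricting the integral $\Phi(0)$ to this box proves (3.9). □

LEMMA 3.6. *For every fixed $M\in\mathbb P$ and every integer $1\le k\le n/T$,*
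$$\Pr\{\Lambda_k(A_T,M)\le T-3\}\le\exp\Big(5n\ln n-\frac{n^2}{16kT^3}\Big).\tag{3.13}$$

*Proof.* By (3.6), the event implies $\Lambda_k(A_T,\widetilde M)\le T-2$. It thus suffices to estimate the integral in (3.9). Write $g=g(T)$, so that $T/n\le g\le2T/n\le1$.

For $y\in S$, the points $\xi_i$ split into at most $k$ consecutive groups whose internal gaps sum to at most $T-2$. Fix an integer $1\le m\le n/(kT)$. At least $n-km\ge n(1-1/T)$ index pairs $(i,i+m)$ lie within one group. Their distances sum to at most $m(T-2)$, since each internal gap is counted at most $m$ times. With $h=mg\le2$, their mean distance is therefore at most
$$\frac{m(T-2)}{n(1-1/T)}\le h\Big(1-\frac1T\Big).$$
The function $\beta(\cdot,h)$ is convex and decreases on $(0,h]$. By Jensen's inequality, these pairs contribute to $W_T$ at least
$$\frac{4n}5\,\beta\big(h(1-1/T),h\big)\ge\frac{4n}5\cdot\frac{h^2U''(h)}{2T^2}\ge\frac n{4T^2},$$
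where we used $h^2U''(h)\ge1/\sinh^21>0.7$. There are at least $n/(2kT)$ admissible values of $m$. Hence
$$W_T\ge\frac{n^2}{8kT^3}\quad\text{on }S.\tag{3.14}$$

We also have $W_T\ge\sum_i\beta(y_i,g)$. For $g\le1$,
$$e^{-\beta(r,g)}=\frac{\sinh(r/2)}{\sinh(g/2)}\,e^{-\frac12(r-g)\coth(g/2)}\le\frac3g\,e^{-r/2}.$$
It follows that $\int e^{-W_T/2}dy\le(7\sqrt n)^{n-1}$. Applying (3.14) to the other half of $W_T$, we bound the right side of (3.9) by $2(7n^{9/2})^{n-1}e^{-n^2/(16kT^3)}$. This gives (3.13). □

The family $\mathcal M$ is not compact, and PCG can be extremely sensitive to its parameters. The covering length, however, can be tested on finitely many members.

LEMMA 3.7. *Let $\mathcal M$ be of type $(p,D)$ and let $1\le k\le n$. There is a set $\mathcal N\subset\mathcal M$ with at most $D^{37p}$ elements that has the following property. If $\kappa_2(A)\le n^2$ and $\Lambda_k(A,M)\le T-4$ for some $M\in\mathcal M$, then $\Lambda_k(A,M')\le T-3$ for some $M'\in\mathcal N$.*

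*Proof.* A *configuration* consists of a matrix $M\in\mathcal M$ and intervals $[a_j,b_j]\subset(0,\infty)$, $j\le k$, with $\sum_j\ln(b_j/a_j)\le T-4$. For each of its $2k$ endpoints $\theta$, form $Z_\theta=(I+\theta M)^{-1}$. The entries of these matrices lie in $[-1,1]$. Round them down to multiples of $n^{-5}$, and call two configurations equivalent if the results agree. Choose one configuration from each class, and let $\mathcal N$ consist of their matrices.

We first count the classes. On one of the sets (2.1), each entry of $Z_\theta$ is a quotient of polynomials in $(z,\theta)$ of degree at most $2nD$. The class is determined by the signs of at most $n^9$ polynomials of that degree in $p+2k\le3p$ variables. Warren's theorem [23], in the form that includes zero signs [10], implies that $m$ polynomials of degree at most $d$ in $\nu$ variables have at most $(8edm)^\nu$ sign patterns. Hence there are at most
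$$D^p(16e\,n^{10}D)^{3p}\le D^{37p}$$
classes.

Now scale $A$ so that $I\preceq A\preceq n^2I$. Take a configuration with matrix $M$ whose intervals cover the eigenvalues $\lambda_i$ of $M^{-1}A$. Mark the quantities of its representative by primes, and put $\sigma=1/(2n)$. For corresponding endpoints, $\|Z_\theta-Z'_{\theta'}\|\le n^{-4}$. The two differences
$$(I+A)^{-1}-(I+e^\sigma A)^{-1},\qquad(I+e^{-\sigma}A)^{-1}-(I+A)^{-1}$$
have all their eigenvalues at least $\sigma/(8n^2)>n^{-4}$. Therefore
$$Z'_{\theta'}-(I+e^{-\sigma}A)^{-1}\prec Z_\theta-(I+A)^{-1}\prec Z'_{\theta'}-(I+e^\sigma A)^{-1}.\tag{3.15}$$

For $X,Y\in\mathbb P$, simultaneous diagonalization shows that $Y^{-1}-X^{-1}$ has the same inertia as $X-Y$. So the three matrices in (3.15) have the inertias of $e^{-\sigma}A-\theta'M'$, $A-\theta M$ and $e^\sigma A-\theta'M'$, respectively. Counting eigenvalues by sign gives
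$$\lambda_i\ge\theta\ \Rightarrow\ \lambda_i'\ge e^{-\sigma}\theta',\qquad\lambda_i\le\theta\ \Rightarrow\ \lambda_i'\le e^\sigma\theta'.$$
The intervals $[e^{-\sigma}a_j',e^\sigma b_j']$ thus cover all the $\lambda_i'$. Their total logarithmic length is at most $T-4+2k\sigma\le T-3$. □

THEOREM 3.8. *Let $\mathcal M$ be of type $(p,D)$ and let $10^8\le\kappa\le n^2$. There is a matrix $A\in\mathbb P$ with $\kappa_2(A)\le\kappa$ such that, for every $M\in\mathcal M$ and every $0<\varepsilon<1$,*
$$K_\varepsilon(A,M)\ge10^{-4}\min\Big\{\frac{\sqrt\kappa}{\ln\kappa}\,\ln\frac1\varepsilon,\ \ \frac{n^2}{p\,\ln D\,\ln^3\kappa}\Big\}.\tag{3.16}$$

*Proof.* Define $T$ by $e^{T+6}(1+T)^2=\kappa$. Then (3.5) holds and $1+T\le\ln\kappa$. Put
$$k^*=\Big\lfloor\frac{n^2}{700\,pT^3\ln D}\Big\rfloor\le\frac nT.$$
Whenever $K_\varepsilon(A,M)>k^*$, inequality (3.16) holds. Since $K_\varepsilon\ge1$, we may assume $k^*\ge1$.

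Apply Lemma 3.7 with $k=k^*$. By Lemma 3.6 and $p,D\ge n$, the probability that some $M'\in\mathcal N$ has $\Lambda_{k^*}(A_T,M')\le T-3$ is at most
$$\exp\big(37p\ln D+5n\ln n-43p\ln D\big)<\tfrac12.$$
By Lemmas 3.3 and 3.7, some realization $A$ of $A_T$ therefore satisfies
$$\kappa_2(A)\le\kappa,\qquad\Lambda_{k^*}(A,M)>T-4\ge1\quad\text{for all }M\in\mathcal M.$$
Suppose $k=K_\varepsilon(A,M)\le k^*$. Then $\Lambda_k\ge\Lambda_{k^*}$, and Lemma 3.2 gives
$$k\ge e^{(T-11)/2}\ln\frac1\varepsilon=\frac{e^{-17/2}\sqrt\kappa}{1+T}\,\ln\frac1\varepsilon.$$
So (3.16) holds in this case too. □

## 4. A Nearly Optimal Preconditioner and Its Efficiency

The term $n^2/p$ in (3.16) is attained, up to the logarithms, by block diagonal matrices. The construction uses graded scaling, an idea of Fisher and Fuller [6], and solves a block form of the multiplicative inverse eigenvalue problem (see [8]). A similar exchange of storage for matrix-vector products occurs in the block projection solver of [5], which is not a PCG method.

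THEOREM 4.1. *Let $A^*\in\mathbb P$ be partitioned into $k\times k$ blocks, with diagonal blocks of orders $n_1,\dots,n_k$. For every sufficiently small $\theta>0$, there is an analytic map $A\mapsto M(A)\in\mathbb P$, defined near $A^*$, such that $M(A)$ is block diagonal and $M(A)^{-1}A$ has the eigenvalues $\theta^{2j}$ with multiplicities $n_j$, $j=1,\dots,k$. In particular, $K_0(A,M(A))=k$.*

*Proof.* We seek $M=\operatorname{diag}(\theta^{-2i}X_i)$ with symmetric blocks $X_i$. Let $\hat j$ denote all block indices other than $j$. The matrix $A-\theta^{2j}M$ has nullity $n_j$ if its $(\hat j,\hat j)$ submatrix is invertible and the corresponding Schur complement vanishes.

Put $a_+=\max(a,0)$ and $E_j=\operatorname{diag}(\theta^{(i-j)_+}I)_{i\ne j}$. For $\theta\ne0$, the Schur complement vanishes exactly when
$$X_j=A_{jj}-A_{j\hat j}E_j\Big[E_jA_{\hat j\hat j}E_j-\operatorname{diag}\big(\theta^{2(j-i)_+}X_i\big)_{i\ne j}\Big]^{-1}E_jA_{\hat jj}.\tag{4.1}$$
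At $\theta=0$, the matrix in brackets is $\operatorname{diag}(A_{<j,<j},-X_{j+1},\dots,-X_k)$. It is invertible when the $X_i$ are positive definite. The right side of (4.1) is therefore analytic near $\theta=0$, and its value at $\theta=0$ is
$$\Sigma_j(A)=A_{jj}-A_{j,<j}A_{<j,<j}^{-1}A_{<j,j}.$$
This matrix is positive definite and independent of $X$.

Consequently, at $\theta=0$ and $A=A^*$, the system (4.1) has the solution $X_j=\Sigma_j(A^*)$, and its Jacobian with respect to $X$ is the identity. The implicit function theorem gives an analytic solution with positive definite blocks for $(\theta,A)$ near $(0,A^*)$. For small $\theta>0$, the numbers $\theta^{2j}$ are distinct eigenvalues whose multiplicities sum to $n$. □

For exact termination, even the leading constant of this construction is optimal.

THEOREM 4.2. *Let $\mathcal M$ be of type $(p,D)$. For almost every $A\in\mathbb P$ and every $M\in\mathcal M$, the number $k=K_0(A,M)$ satisfies*
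$$k(2p-n+2k)\ge n^2.\tag{4.2}$$

*Proof.* The symmetric matrices $C$ with eigenvalue multiplicities $n_1,\dots,n_k$ form a manifold of dimension $k+\binom n2-\sum_j\binom{n_j}2$. The matrices $M^{1/2}CM^{1/2}$ with $M\in\mathcal M$ lie in a semialgebraic set whose dimension is larger by at most $p$. This set has measure zero in $\mathbb P$ unless
$$p+k\ge n+\sum_j\binom{n_j}2\ge\frac n2+\frac{n^2}{2k}.$$
There are only finitely many lists of multiplicities, so (4.2) follows. □

Suppose $s$ divides $n$. Blocks of order $s$ use $p=n(s+1)/2$ numbers and give termination in $n/s$ subiterations. By (4.2), every family with this value of $p$ needs at least $(n/s)/(1+2/s^2)$ subiterations to terminate, for almost every matrix.

We can now state (1.2) precisely.

THEOREM 4.3. *Let $n\ge10^4$, $1\le s\le n$, $\kappa\ge10^8$ and $0<\varepsilon\le1/2$. Let $\mathcal M$ be of type $(sn,n^\nu)$, and suppose it contains all block diagonal matrices in $\mathbb P$ with blocks of order at most $s$. Put $K^*=\min\{\sqrt\kappa\ln(1/\varepsilon),\,n/s\}$. Then*
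$$\frac{c\,K^*}{\nu\ln^4n}\ \le\ \max_{A\in\mathbb P,\ \kappa_2(A)\le\kappa}\ \min_{M\in\mathcal M}K_\varepsilon(A,M)\ \le\ 2K^*,\tag{4.3}$$
*where $c>0$ is an absolute constant. In particular, (4.3) holds with $\nu=2$ for band matrices of half-bandwidth $s-1$, and for factorized preconditioners $LL^T$ with at most $sn$ nonzeros in $L$.*

*Proof.* The lower bound is Theorem 3.8 with $\min(\kappa,n^2)$ in place of $\kappa$. For the upper bound, $M=I$ needs at most $\lceil\frac12\sqrt\kappa\ln(2/\varepsilon)\rceil$ subiterations by the Chebyshev estimate, and Theorem 4.1 gives a preconditioner that needs at most $\lceil n/s\rceil$. □

*Remark 4.4.* Theorem 4.1 is an existence result. Its preconditioner can be extremely ill-conditioned, and we claim neither numerical stability nor a low construction cost. The lower bound holds even if construction is free.

## 5. Consequences for Newton-PCG Methods

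Brent's efficiency coefficient, in the form used in [3], is
$$\Gamma=\liminf_{j\to\infty}\frac{\ln(-\ln\|x^j-x^*\|)}{Q_j},$$
where $Q_j\ge j$ is the cost of the first $j$ steps. The next theorem locates the number of subiterations per step at which superlinear convergence can be guaranteed.

THEOREM 5.1.

(1) *Let $\mathcal M$ be of type $(p,D)$ and suppose $l(2p-n+2l)<n^2$. For almost every $A\in\mathbb P$, the following holds for quadratic $f$ with Hessian $A$. For every rule $\mu$ with values in $\mathcal M$, there are starting points arbitrarily close to $x^*$ from which Algorithm N-PCG$(\mu,l)$ converges only linearly, so that $\Gamma=0$.*

(2) *Let (A1) and (A2) hold, and let $l=m\lceil n/s\rceil$ with $m$ a positive integer. There are a constant $C$ and a rule $\mu$, defined near $\nabla^2f(x^*)$, whose values are block diagonal with blocks of order at most $s$, such that*
$$\|x^{j+1}-x^*\|\le C\|x^j-x^*\|\big(\|x^j-x^*\|+\|x^j-\hat x\|^m\big)\tag{5.1}$$
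*whenever $x^j$ and $\hat x$ are close enough to $x^*$. If $\hat x=x^j$, the step is the exact Newton step.*

*Proof.* (1) The Hessian is constant, so the same $M=\mu(A)$ is used at every step. By Theorem 4.2, $K_0(A,M)>l$, and hence $\rho=\rho_l(A,M)$ lies in $(0,1)$.

Choose $e_0=x^*-x^0$, of arbitrarily small norm, to attain the maximum in (2.2), and let $q$ attain the minimum. Then
$$\rho\|e_0\|_A=\|e_l\|_A\le\|q(M^{-1}A)e_0\|_A\le\rho\|e_0\|_A.$$
So $e_l=q(M^{-1}A)e_0$, and $|q|=\rho$ at every eigenvalue in whose eigenspace $e_0$ has a nonzero component. The eigencomponents of $e_l$ thus agree with those of $\rho e_0$ up to sign, and $e_l$ again attains the maximum in (2.2). By induction, $\|x^j-x^*\|_A=\rho^j\|x^0-x^*\|_A$.

(2) Take the rule of Theorem 4.1 with $A^*=\nabla^2f(x^*)$, $k=\lceil n/s\rceil$ and a fixed $\theta$. By (A1), each eigenvalue of $M^{-1}\nabla^2f(x^j)$ lies within $O(\|x^j-\hat x\|)$ of some $\theta^{2i}$. The polynomial $\prod_{i=1}^k(1-\lambda/\theta^{2i})^m$ has degree $l$ and is $O(\|x^j-\hat x\|^m)$ on this spectrum. By (2.2), the computed step differs from the Newton step by $O(\|x^j-\hat x\|^m\|x^j-x^*\|)$. The local quadratic convergence of Newton's method completes the proof of (5.1). □

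Estimate (5.1) is the counterpart of what [3, Lemmas 3.4 and 3.5] obtains from $m$ subiterations with a complete factor. Reducing the storage to a fraction of about $1/k$ thus multiplies the number of subiterations by $k$. Part (1) shows that substantially fewer than $k$ subiterations per step cannot guarantee superlinear convergence.

Three questions remain open. The logarithmic factors in (4.3) may be removable. Theorem 3.8 gives no information about preconditioners that use all entries of a dense Hessian, such as SSOR. It also does not determine the subiteration count for sparse Hessians, where the preconditioner may have more parameters than the matrix itself.
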